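# COUNTING THE WEAK EDGES OF MINIMIZERS OF NONSMOOTH NONCONVEX REGULARIZED LEAST-SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the differences of an $n\times n$ image are penalized by $|t|^\alpha$, $0<\alpha<1$. By a theorem of Nikolova, each difference of a regularized least-squares minimizer is either zero or above a threshold independent of the data. This threshold decays with $n$, so we ask how many differences can be nonzero and yet smaller than a given $t$. For horizontal and vertical first-order differences, the known bound for one edge holds for the sum over all edges, at the cost of an optimal factor $3/2$. The proportion of weak edges is then $O(t^{2-\alpha})$ at every local minimizer, uniformly in the size and the data. For differences of any order $k\ge2$, the proportion need not decay at all. In denoising, for large $n$, we construct polynomially bounded data for which a fixed proportion of the differences of every global minimizer are nonzero and below $\exp(-cn^2)$. This scale is optimal up to the value of $c$, and the effect survives polynomially small perturbations of the data. For the "0-1" potential, the worst-case proportion at global minimizers in denoising has exact order $t^2$ if $k=1$ and $(\log 1/t)^{-1/2}$ if $k\ge2$.

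**Key words.** image restoration, nonconvex regularization, edges, higher-order differences, lower bound theory

**AMS subject classifications.** 49N45, 90C26, 94A08

## 1. Introduction

Let $x\in\mathbb R^p$, $p=n^2$, be an image on $\Omega=\{0,\dots,n-1\}^2$. We study the estimates $\hat x$ obtained from data $y$ by minimizing

$$\mathcal F_y(x)=\|Ax-y\|^2+\beta\Phi(x),\qquad \Phi(x)=\sum_{g\in\mathcal G}\varphi(g^Tx),\tag{1.1}$$

where $A$ is a matrix, $\beta>0$, and $\varphi$ is a potential function (PF). Put $\partial_1x[i,j]=x[i+1,j]-x[i,j]$, and define $\partial_2$ similarly. The forms $g^Tx$ are the *differences of order $k$*: all values $\partial_1^a\partial_2^{k-a}x[i,j]$, $0\le a\le k$, whose stencils lie in $\Omega$. Orders $1$, $2$, and $3$ model piecewise constant, planar, and quadratic images [6]. Table 1.1 lists the nonconvex, nonsmooth at zero PFs considered in [12].

TABLE 1.1. *Potential functions, with $\alpha>0$.*

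| | $\varphi(t)$ | | $\varphi(t)$ |
|---|---|---|---|
| (f1) | $\lvert t\rvert^\alpha$, $\alpha<1$ | (f3) | $\log(1+\alpha\lvert t\rvert)$ |
| (f2) | $\alpha\lvert t\rvert/(1+\alpha\lvert t\rvert)$ | (f4) | $0$ if $t=0$, and $1$ otherwise |

The first three satisfy the assumptions below. The "0-1" PF (f4) is treated separately.

**H1.** *$\varphi$ is even and continuous, $\varphi(0)=0$, and $\varphi$ is $\mathcal C^2$ on $(0,\infty)$, where $\varphi'>0$ and $\varphi''$ is negative and increasing.*

**H2.** *For some $q\in(0,1]$ and $c_1,c_2,\kappa>0$, we have $c_1t^q\le\varphi(t)\le c_2t^q$ on $[0,1]$ and $\varphi'(t)\le c_2t^{-\kappa}$ on $[1,\infty)$.*

The usual explanation for the neat edges produced by (f1)–(f3) is Nikolova's theorem [12, Theorem 3.3]. It gives, at every local minimizer,

$$g^T\hat x\neq0\quad\Longrightarrow\quad|\varphi''(g^T\hat x)|\le \frac{2\mu^2\|A\|^2}{\beta}.\tag{1.2}$$

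To define $\mu$, let $Z\subset\mathcal G$ be the set of vanishing differences of some image, and let $g\notin Z$. Take the least norm of an image $v$ with $g^Tv=1$ whose differences in $Z$ vanish. Then $\mu$ is the maximum of this norm over $Z$ and $g$. It is not evaluated in [12].

Such lower bounds have since been developed for piecewise constant restoration [13], sparse recovery [3], constrained problems [2, 1], and isotropic models [17]. They control each nonzero difference separately. Bounds on the total number of nonzero entries or jumps are also known [3, 7], but they depend on the data.

Already for $k=1$, $\mu^2$ is of order $p$, so (1.2) says less and less as the image grows. Our question is whether the separation between zero and large differences survives for *most* differences. Call a difference *weak* if it is counted by

$$\mathcal N_t(x)=\sharp\{g\in\mathcal G:\ 0<|g^Tx|\le t\}.$$

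Does $\mathcal N_t(\hat x)/p$ tend to zero with $t$, uniformly in $n$ and $y$? We know of no published study of this question. Table 1.2 gives the answer for (f1) and (f4).

TABLE 1.2. *Order of $\sup\mathcal N_t(\hat x)/p$ as $t\to0$, for $A=\mathrm{Id}$ and fixed $\beta$. The supremum is over $n$, $y$, and global minimizers. All entries are exact up to constant factors.*

| | $\lvert t\rvert^\alpha$ | "0-1" |
|---|---|---|
| $k=1$ | $t^{2-\alpha}$ | $t^2$ |
| $k\ge2$ | $1$ | $(\log 1/t)^{-1/2}$ |

Several of our tools come from elsewhere. We use dithered quantization [8], recursive circuit layouts [10], and the integer determinant argument familiar from Lück's work [11]. Kyng and Zhang [9] encoded general linear systems in other structured matrices, for a different purpose. For the "0-1" PF we also use Reed–Solomon codes [15], iterated with rates tending to one in the spirit of Elias [5], and degree reduction by expanders [14, 4].

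**Outline of the paper.** Section 2 shows the mechanism behind weak differences in a simple case. Section 3 treats first-order differences. Section 4 treats higher orders. Its main result, Theorem 4.4, applies to all PFs satisfying H1 and H2 and implies that $\log\mu$ is of order $p$. Section 5 interprets the results. Propositions and lemmas are proved in the appendix.

**Notation.** Norms are Euclidean or the induced operator norms. The matrix with rows $g^T$ is $G$. For $Z\subset\mathcal G$, we write $G_Z$ and $\Phi_Z$ for the corresponding parts of $G$ and $\Phi$. We have

$$r:=\sharp\mathcal G\le(k+1)p,\qquad \|G\|\le\gamma:=2^k\sqrt{k+1}.$$

The letters $c$ and $C$ denote positive constants, independent of $n$, $t$, and $y$, which may change from line to line.

## 2. Illustration using a chain of doublings

Let H1 hold, and consider

$$F(z)=\sum_{i=0}^L(z_i-2^{i-L})^2+\beta\varphi(z_0)+\beta\sum_{i=1}^L\varphi(z_i-2z_{i-1}).$$

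At $z_i=2^{i-L}$, the cost is $\beta\varphi(2^{-L})$. For large $L$ this is less than $1\le F(0)$, so a global minimizer is nonzero. Hence one of its penalized forms is nonzero. The same cost bound shows that all of them have magnitude at most $2^{-L}$. An exponentially small quantity survives because it controls a large one through the chain.

We will see that differences of order $k\ge2$ can simulate such chains. To obtain many weak differences, we let the chain branch. A minimizer could then remove many of them by violating one equation nearer the large end. Under H2 this can be made too expensive, since the violation has to be large. For the "0-1" PF every violation has the same price, and the chain must be protected by redundancy.

## 3. First-order differences

For $k=1$, call *regions* of an image the connected components formed by its vanishing differences. If $g$ joins regions of sizes $a$ and $b$, the least squared norm in the definition of $\mu$ is $ab/(a+b)$. Thus $\mu^2=p/4$ for even $n$, and the right side of (1.2) is $\|A\|^2p/(2\beta)$. Nearly the same quantity bounds the sum over all edges.

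**THEOREM 3.1.** *Let $k=1$ and let H1 hold.*

(i) *For all $A$ and $y$, every local minimizer of $\mathcal F_y$ satisfies*

$$\sum_{g:\,g^T\hat x\ne0}|\varphi''(g^T\hat x)|\le\frac34\,\frac{\|A\|^2p}{\beta}.\tag{3.1}$$

(ii) *For (f1) and $A=\mathrm{Id}$, no constant smaller than $3/4$ is valid for all $n$.*

*Remark 1.* Since $|\varphi''|$ decreases, (3.1) gives

$$\frac{\mathcal N_t(\hat x)}p\le\frac{3\|A\|^2}{4\beta|\varphi''(t)|}.$$

For (f1), the right side is a constant times $\|A\|^2t^{2-\alpha}/\beta$.

*Proof. Statement* (i). If $v$ is constant on each region of $\hat x$, then $s\mapsto\mathcal F_y(\hat x+sv)$ is $\mathcal C^2$ near zero. As in [12], minimality gives

$$\beta\sum_{g:\,g^T\hat x\ne0}|\varphi''(g^T\hat x)|(g^Tv)^2\le2\|Av\|^2.\tag{3.2}$$

The adjacency graph of the regions is planar, so it has a proper coloring with four colors [16]. Choose two colors uniformly at random. Put $v=1$ on their regions and $v=-1$ elsewhere. Adjacent regions receive opposite signs with probability $2/3$, so $\mathbb E(g^Tv)^2=8/3$ in every term of (3.2). Since $\|v\|^2=p$, taking expectations proves (3.1).

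*Statement* (ii). Divide the unit square into four connected, pairwise adjacent, axis-parallel polygons of equal area, for example a central square and three parts of the surrounding ring. A fine square wave of mean zero lengthens a common boundary by any prescribed amount without changing areas. So we can make the boundary between polygons $a$ and $b$ have length proportional to $|a-b|^{2-\alpha}$.

Discretize this partition, and let $x=ah$ on region $a$. Let $w_{ab}$ be the sum of $|\varphi''(g^Tx)|$ along the boundary between $a$ and $b$. Given $\eta\in(0,1)$, we can choose $h=h(n)$ so that

$$w_{ab}=(1-\eta+o(1))\,\frac{p}{8\beta}\quad\text{for all six pairs.}$$

Let $K$ be the space of images constant on these regions. Remove from $\mathcal F_y$ the terms with $g^Tx=0$, and choose $y$ so that the remaining smooth function is stationary at $x$. Its Hessian on $K$, in terms of the four values $\xi_a$, is

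$$\Big(\frac p2+o(p)\Big)\|\xi\|^2-\beta\sum_{a<b}w_{ab}(\xi_a-\xi_b)^2\ge\Big(\frac{\eta p}2-o(p)\Big)\|\xi\|^2.$$

Fix a large $n$. For small $v$, the smooth function decreases by at most a multiple of $\operatorname{dist}(v,K)^2$. The removed terms increase by at least a multiple of $\operatorname{dist}(v,K)^\alpha$. Hence $x$ is a local minimizer, and its sum in (3.1) is $(1-\eta+o(1))3p/(4\beta)$. ∎

**"0-1" PF.** Here $\varphi''=0$, and we need global minimality.

**PROPOSITION 3.2.** *Let $k=1$ and let $\varphi$ be (f4). For all $A$ and $y$, every global minimizer satisfies $\mathcal N_t(\hat x)\le\frac9{16}\|A\|^2p\,t^2/\beta$.*

Both power laws are attained. In the next statement, $\alpha=0$ stands for (f4).

**PROPOSITION 3.3.** *Let $k=1$, $A=\mathrm{Id}$, and let $\varphi$ be (f1) or (f4). Put $b=\lceil16\beta t^{\alpha-2}\rceil$. For each $n\ge2b$ there are data for which every global minimizer satisfies $\mathcal N_t(\hat x)\ge p/(8b)$.*

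## 4. Differences of higher order

Throughout this section, $k\ge2$ is fixed.

### 4.1. Linear systems inside an image

**DEFINITION 4.1.** *A* system *is a finite list of equations*

$$\ell_e(z)=\sum_va_{ev}z_v=0,\qquad a_{ev}\in\{0,1,-1,-2\},$$

*with repetitions allowed, together with a set of distinguished variables called* probes. *Its* degree *is the largest number of equations containing one variable.*

*A* drawing of size $W$ *assigns a vertical segment of lattice points in $\{1,\dots,W\}^2$ to each variable, and a horizontal one to each equation. Segments of different variables are disjoint, as are segments of different equations. The segment of an equation meets the segments of all its variables. Other crossings, and one-point segments, are allowed.*

**LEMMA 4.2.** *Consider a rooted tree of height $h$ whose nodes of depth $j-1$ have $\nu_j^2$ children, $1\le j\le h$. Suppose that the variables and equations of a system are attached to nodes, with at most $V_j$ of each at a node of depth $j$. Suppose that each equation involves only variables of its own node and of at most one child. Then there is a drawing of size*

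$$W=\sum_{j=0}^h\nu_1\cdots\nu_j\,V_j.$$

*The variables of the root occupy consecutive columns in any prescribed order, and each equation extends only from its leftmost to its rightmost variable.*

The next lemma transfers a drawn system to an image. Adding a large multiple of the image $u$ in (i) to the data will make the differences outside $Z$ so large that their penalties are nearly constant. The remaining differences enforce the equations and penalize the probes.

**LEMMA 4.3.** *Let a system of degree at most $\Delta$ have a drawing of size $W$, and let $n\ge20W+20+k$. There are a subspace $\mathcal K\subset\mathbb R^p$, linear forms $z_v(x)$ with $|z_v(x)|\le2^k\|x\|$, and a linear map $X$ from solutions of the system to images, with the following properties. Here $Z=\{g\in\mathcal G:g\perp\mathcal K\}$, and $C$ depends only on $k$.*

(i) *$\mathcal K$ contains an integer image $u$ with $\|u\|\le n^C$ and $g^Tu\ne0$ for all $g\notin Z$.*

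(ii) *For every solution $\zeta$, we have $z(X\zeta)=\zeta$ and $\|X\zeta\|\le n^C\max_v|\zeta_v|$. The vector $G_ZX\zeta$ has one entry $-\zeta_v$ for each probe $v$, and its other entries vanish.*

(iii) *Each form $\ell_e(z(x))$, and each form $z_v(x)$ with $v$ a probe, is a combination of the $g^Tx$, $g\in Z$, with integer coefficients bounded by an absolute constant. Call the set of $g$ used its* certificate. *Each $g$ belongs to the certificates of at most $\Delta+1$ equations and one probe. Two certificates are disjoint if the corresponding segments have no column in common.*

(iv) *For every image $x$,*

$$\operatorname{dist}(x,\mathcal K)\le n^C\Big(\|G_Zx\|+\max_v|z_v(x)|\Big).$$

### 4.2. Continuous potential functions

**THEOREM 4.4.** *Let $k\ge2$, $A=\mathrm{Id}$, and let H1 and H2 hold. There are $c,C>0$, depending only on $k$ and $\varphi$, with the following property. For every $\beta>0$ and every $n\ge n_0(k,\varphi,\beta)$, there is $y^*$ with $\|y^*\|\le n^C$ such that, whenever $\|y-y^*\|\le n^{-C}$, every global minimizer of $\mathcal F_y$ satisfies*

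$$\sharp\{g\in\mathcal G:\ 0<|g^T\hat x|\le\exp(-cp)\}\ge cp.$$

*Remark 2.* The data can be rounded to $O(\log n)$ binary digits per pixel. The exponentially small differences are therefore created by the minimization itself. In contrast with Remark 1, the proportion $c$ does not decrease with $\beta$.

*Proof. The system.* Put $m=\lceil4/q\rceil$. Take a complete quaternary tree of height $H$, with $N=4^H$ leaves. Place a variable at each node and $m-1$ more along each edge. Above the root add a path of $L$ further variables, called the stem. Here $L\ge N$ is the number of steps in a depth-first tour of the tree. For every two consecutive variables, impose

$$z_{\rm upper}-2z_{\rm lower}=0.$$

The probes are the leaves, and the degree is at most five.

Attach the variables and equations along a tree edge to its upper node. Attach the variables of the stem to the successive nodes of the tour, and each stem equation to the upper of its two nodes. Lemma 4.2 gives a drawing of size at most $(4m+8)2^{H+1}$. Choose $H$ as large as Lemma 4.3 permits. Then $N\ge cp$ for large $n$.

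Let $\zeta$ be the solution equal to $1$ at the top of the stem. It equals $\varepsilon=2^{-L-mH}$ at the leaves. Put $x^*=X\zeta$.

For any image $x$, put $\lambda=z_{\rm top}(x)$. Errors are halved at each step downward, so

$$|z_v(x)-\lambda\zeta_v|\le\max_e|\ell_e(z(x))|\quad\text{for all }v.$$

By Lemma 4.3(iii), these quantities are at most $n^C\|G_Zx\|$. Taking $v$ to be a leaf gives a bound of the same form for $|\lambda\varepsilon|$. Applying (ii) and (iv) to $x-\lambda x^*$, we obtain

$$\operatorname{dist}(x,\lambda x^*+\mathcal K)\le n^{C_0}\|G_Zx\|,\qquad C_0=C_0(k).\tag{4.1}$$

*The data.* Put $\rho=n^{-C_0-1}$ and $y^*=Mu+x^*$, with $M$ to be chosen. Let $y=y^*+\eta$, where $\|\eta\|\le\rho$, and write a global minimizer as $\hat x=Mu+x$. Then $x$ minimizes

$$\|x-x^*-\eta\|^2+\beta\Phi_Z(x)+\beta\Psi(x),\qquad \Psi(x)=\sum_{g\notin Z}\varphi(Mg^Tu+g^Tx).$$

By H1, $\varphi$ is subadditive and $\varphi(t)\le\varphi(1)(1+|t|)$. Comparing $\hat x$ with $y$ gives

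$$\|\hat x-y\|^2\le\beta\Phi(y-\hat x)\le\beta r\varphi(1)(1+\gamma\|\hat x-y\|).$$

Thus $\|\hat x-y\|\le n^3$ for large $n$, whatever $M$ is.

On the ball of radius $M/(2\gamma)$ about zero, $\beta\Psi$ has Lipschitz constant at most $\beta r\gamma\varphi'(M/2)$, because $|g^Tu|\ge1$ outside $Z$. By H2, we can take $M$ to be a fixed power of $n$ such that, for large $n$, this constant is at most $\rho$ and the ball contains all points within $2n^3$ of $x^*$.

*The cost of the differences in $Z$.* For large $n$ we have $\beta N\varphi(\varepsilon)\le\rho^2$. Comparison with $x^*$ gives

$$\|x-x^*-\eta\|^2+\beta\Phi_Z(x)\le2\rho^2+\rho\|x-x^*\|.$$

Hence $\|x-x^*\|\le4\rho$ and $\beta\Phi_Z(x)\le6\rho^2$. For large $n$ it follows that $\lambda\in[1/2,2]$ and that $|g^Tx|\le1$ on $Z$. Put

$$S=\sum_{g\in Z}|g^Tx|^q,\qquad\text{so that}\qquad \|G_Zx\|\le S\le\Phi_Z(x)/c_1.$$

By (4.1), there is $x'\in\lambda x^*+\mathcal K$ with $\|x'-x\|\le n^{C_0}S\le\rho$. Replacing $x$ by $x'$ increases the quadratic term by at most $11\rho\|x'-x\|$, and $\beta\Psi$ by at most $\rho\|x'-x\|$. Also, $\Phi_Z(x')=N\varphi(\lambda\varepsilon)$. Minimality gives

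$$\beta c_1S\le2\beta c_2N\varepsilon^q+12S/n.$$

Consequently, for large $n$,

$$S\le4(c_2/c_1)N\varepsilon^q.\tag{4.2}$$

Since $\varepsilon\le2^{-N}$ and $G_Z\hat x=G_Zx$, all differences of $\hat x$ in $Z$ have magnitude at most $\exp(-cp)$.

*Many of them are nonzero.* Fix a leaf $v$. Let $r_{v,1},r_{v,2},\dots$ be the residuals $\ell_e(z(x))$ along the path from $v$ to the top. Telescoping gives

$$\lambda\varepsilon=z_v(x)+\sum_i2^{-i}r_{v,i}.\tag{4.3}$$

An equation at position $i$ lies above at most $4^{i/m}\le2^{qi/2}$ leaves. Lemma 4.3(iii) and $q\le1$ give $\sum_e|\ell_e(z(x))|^q\le CS$. By (4.2), there is $i_0$, depending only on $\varphi$, such that

$$\sum_{v\ \rm leaf}\ \sum_{i>i_0}2^{-qi}|r_{v,i}|^q\le C2^{-qi_0/2}S\le\frac N2\Big(\frac\varepsilon2\Big)^q.$$

By (4.3), a leaf with $z_v(x)=r_{v,1}=\dots=r_{v,i_0}=0$ contributes at least $(\varepsilon/2)^q$ to this sum. So at least $N/2$ leaves have one of these quantities nonzero. The corresponding certificate then contains a nonzero difference. Any one difference accounts for at most $1+6\cdot4^{i_0/m}$ leaves. Hence at least $cN$ differences in $Z$ are nonzero. ∎

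The scale $\exp(-cp)$ is limited by an arithmetic fact.

**LEMMA 4.5.** *Let $B$ be an integer matrix with $m$ columns and $\|B\|\le\gamma$. Every $w$ in its range has a preimage of norm at most $\gamma^m\|w\|$.*

**COROLLARY 4.6.** *For $k\ge2$ and large $n$, we have $\exp(cp)\le\mu\le\gamma^p$. For (f1), $A=\mathrm{Id}$, fixed $\beta$, and large $n$, the infimum of the nonzero $|g^T\hat x|$ over all data and all global minimizers lies between $\exp(-Cp)$ and $\exp(-cp)$. The same holds for local minimizers.*

*Proof.* Lemma 4.5 gives $\mu\le\gamma^p$. For (f1), inequality (1.2) reads $|g^T\hat x|^{2-\alpha}\ge\beta\alpha(1-\alpha)/(2\mu^2)$. Together with Theorem 4.4, this gives the remaining bounds. ∎

### 4.3. The "0-1" potential function

For this PF weak differences do become rare, but very slowly.

**THEOREM 4.7.** *Let $k\ge2$, let $\varphi$ be (f4), and put $\tau=\|A\|t/\sqrt\beta$. There are $c,C,\tau_0>0$, depending only on $k$, such that the following hold for $0<\tau\le\tau_0$.*

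(i) *For all $n$, $A$, and $y$, every global minimizer satisfies*

$$\mathcal N_t(\hat x)\le\frac{Cp}{\sqrt{\log(1/\tau)}}.$$

(ii) *If $A=\mathrm{Id}$ and $n\ge C\sqrt{\log(1/\tau)}$, there are data for which every global minimizer satisfies*

$$\mathcal N_t(\hat x)\ge\frac{cp}{\sqrt{\log(1/\tau)}}.$$

Statement (ii) needs a system that fits in a square of side $O(d_*)$, amplifies by $2^{d_*^2/2}$, and tolerates a number of violated equations proportional to $d_*$.

**LEMMA 4.8.** *There are absolute constants $\Delta,c,C$ such that, for every large integer $d_*$, some system of degree at most $\Delta$ has a drawing of size at most $Cd_*$ and the following properties.*

(i) *It has a nonempty set of variables, called outputs, and a solution equal to $1$ on them.*

(ii) *It has $N$ probes, where $cd_*\le N\le d_*$. Each probe belongs to its own group of variables, joined in a path by equations $z_v=z_{v'}$. The variables and path equations of different groups occupy disjoint sets of columns.*

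(iii) *There is $\Lambda\ge2^{d_*^2/2}$ with this property. If $z$ violates at most $(\Delta+1)N$ equations, then, for some output $v$, at least $3N/4$ groups contain a variable with value $z_v/\Lambda$.*

*Proof of Theorem 4.7. Statement* (i). Divide $\Omega$ by a square grid of spacing

$$L=\Big\lfloor\sqrt{\log(1/\tau)/(2\log\gamma)}\Big\rfloor.$$

The number $\sigma$ of stencils not contained in one box is at most $Cp/L$.

Apply Lemma 4.5 in each box. This gives an image $v$ such that $g^Tv=g^T\hat x$ whenever $g$ lies in a box and $|g^T\hat x|\le t$, with

$$\|v\|^2\le\gamma^{2L^2}rt^2,\qquad\text{hence}\qquad\|Av\|^2\le\beta\tau r.$$

Inside the boxes, zero differences remain zero at both $\hat x\pm v$, and weak differences vanish at $\hat x-v$. Therefore

$$0\le\mathcal F_y(\hat x+v)+\mathcal F_y(\hat x-v)-2\mathcal F_y(\hat x)\le2\beta\tau r+\beta\big(3\sigma-\mathcal N_t(\hat x)\big),$$

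which proves (i).

*Statement* (ii). By scaling, assume $\beta=1$, so that $\tau=t$. Apply Lemmas 4.8 and 4.3 with $d_*=\lceil2\sqrt{\log_2(1/t)}\rceil$, on an image of side $n_1\le Cd_*$. Let $\zeta$ be the solution in Lemma 4.8(i), and put

$$h=2^{k+1}\sqrt N,\qquad y=Mu+hX\zeta.$$

Every global minimizer $\hat x=Mu+x$ satisfies $\|\hat x-y\|^2\le r$. For large $M$, all its differences outside $Z$ are therefore nonzero. Comparison with $y$ gives

$$\|x-hX\zeta\|^2+\sharp\{g\in Z:g^Tx\ne0\}\le N.\tag{4.4}$$

Thus every output of $z(x)$ lies in $[h/2,3h/2]$, and $z(x)$ violates at most $(\Delta+1)N$ equations. By Lemma 4.8(iii), at least $3N/4$ groups contain a variable with a value $\xi$ such that

$$0<\xi\le2h/\Lambda\le2ht^2\le t,$$

provided that $t$ is small.

For each such group, $\xi$ is an integer combination of the differences in the certificates of its probe and path equations. At least one of these differences is nonzero. These sets of differences are disjoint for different groups, and (4.4) allows only $N$ nonzero differences in all. So at least $N/2$ of these groups have exactly one. That difference equals $\xi$ divided by a nonzero integer. Hence $\mathcal N_t(\hat x)\ge N/2\ge cn_1^2/d_*$.

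For $n>n_1$, place $\lfloor(n+1)/(n_1+1)\rfloor^2$ copies of these data on tiles separated by single lines of pixels. Every stencil not contained in a tile meets a pixel outside the tiles. Give those pixels sufficiently large generic values. All such differences are then nonzero throughout the ball $\|x-y\|^2\le r$, so the cost separates over the tiles on this ball. The ball contains every global minimizer. It also contains every image assembled from minimizers on the tiles and from $y$ elsewhere. Thus every global minimizer restricts to a global minimizer on each tile. Summing over the tiles proves (ii). ∎

## 5. Conclusion: What remains of the threshold on large images

For first-order differences, the threshold in (1.2) understates how neat the minimizers are. It decays with the image size, but (3.1) shows that all edges share one budget, so few can be weak.

For higher orders and the PF $|t|^\alpha$, the threshold is exponentially small in the number of pixels. This is a property of the minimizers and cannot be repaired by a better estimate of $\mu$. Under H1 and H2, a positive proportion of the differences can be exponentially small at once. For these data, reading off the edge set with a numerical tolerance requires a number of digits proportional to $p$. Among the PFs of Table 1.1, only the "0-1" PF makes weak differences uniformly rare when $k\ge2$.

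These are worst-case results. The constants in the constructions are small, and we make no claim about typical photographs. The polynomial bound on the data is proved for Theorem 4.4 but not for Theorem 4.7(ii).

## 6. Appendix

**Proof of Proposition 3.2.** Put $h=3t/2$, and let $U$ be uniform on $[0,h)$. Round every pixel of $\hat x$ to the nearest point of $U+h\mathbb Z$, obtaining $\hat x+v$. Each entry of $v$ is uniform on $[-h/2,h/2]$. So the quadratic term increases on average by $\mathbb E\|Av\|^2\le\|A\|^2ph^2/12$.

Zero differences remain zero. A difference of magnitude $\delta\le t$ vanishes with probability $1-\delta/h\ge1/3$. Minimality gives $\beta\mathcal N_t(\hat x)/3\le\|A\|^2ph^2/12$. ∎

**Proof of Proposition 3.3.** Let $y$ consist of vertical stripes of width $b$, with values alternately $0$ and $t$. Truncation to $[0,t]$ does not increase $\Phi$, so every global minimizer takes its values in $[0,t]$. Its cost is at most $\mathcal F_y(y)\le\beta pt^\alpha/b$.

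There are at least $p/(4b)$ disjoint horizontal runs of $2b$ pixels. A run on which $\hat x$ is constant contributes at least $bt^2/2$ to the cost. The number of such runs is thus at most $2\beta pt^{\alpha-2}/b^2\le p/(8b)$. Each remaining run contains a weak difference. ∎

**Proof of Lemma 4.2.** We draw each subtree rooted at depth $j$ in a square of side $W_j$, with the variables of its root spanning the full height. At a leaf, one column per variable and one row per equation give $W_h=V_h$.

At any other node, arrange the drawings of the children in a $\nu_{j+1}\times\nu_{j+1}$ array. For each equation of the node, insert a new row directly above the row of squares containing the child involved, or above any row of squares if no child is involved. Extend the variables attached to each child upward through the rows inserted directly above it. Place the variables of the node in new columns on the left.

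Each equation can now be drawn in its own row. After padding, $W_j=\nu_{j+1}W_{j+1}+V_j$, which gives the stated size. ∎

**Proof of Lemma 4.3.**

*Coordinates.* Put $D=\partial_1^{k-1}x$ and $b_a[j]=\partial_1^ax[0,j]$ for $0\le a\le k-2$. These arrays can be prescribed arbitrarily. Repeated summation recovers $x$ from them by an integer linear map of norm at most $n^C$.

The differences with at most two factors $\partial_2$ are $\partial_1D$, $\partial_2D$, and $Q=\partial_1^{k-2}\partial_2^2x$. We have

$$Q[i,j]=\partial_2^2b_{k-2}[j]+\sum_{i'<i}\partial_2^2D[i',j].\tag{6.1}$$

*Slack variables.* Double all column numbers in the drawing. Extend each equation by one point to the right, and put there a new *slack* variable, with coefficient $1$ in that equation. Write $\bar\ell_e$ for the extended equation. In the construction below, slack variables are treated as probes.

*The pieces.* Let variable $v$ occupy column $I$ and rows $J_1,\dots,J_2$ of the new drawing. Put $i_v=10I$, $j_v=10J_1$, and $j_v'=10J_2+7$. Start with the two sets of pixels

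$$L_v=\{i_v-2\}\times[j_v,j_v'],\qquad R_v=\{i_v+2\}\times[j_v,j_v'].$$

Suppose that $v$ occurs in an equation $e$ drawn in row $J$. Let $B=\{1\}$, $\{1,2\}$, or $\{2\}$ according as $a_{ev}=-2$, $-1$, or $1$. Add the *teeth*

$$\{i_v-1\}\times(10J+B)\ \text{ to }L_v,\qquad \{i_v+1\}\times(10J+3+B)\ \text{ to }R_v.$$

If $v$ is a probe, also add $(i_v-1,j_v')$ and $(i_v,j_v')$ to $L_v$, and add $(i_v+1,j_v')$ to $R_v$.

These pieces are connected and disjoint. Two of them are adjacent only if they are $L_v$ and $R_v$ for a probe, and then they have exactly one pair of adjacent pixels. The remaining pixels form the *background*. It is connected, since the central column between $L_v$ and $R_v$ is open at the bottom.

Consider fields of the form

$$D=\sigma+\sum_v\big(w_v\mathbb 1_{L_v}+w_v'\mathbb 1_{R_v}\big).\tag{6.2}$$

Call $j$ *active* if $j\equiv0$ or $3\pmod{10}$. Recall that $\partial_2^2D[i,j]=D[i,j]-2D[i,j+1]+D[i,j+2]$. For $j=10J$, this equals $a_{ev}w_v$ at the tooth of $L_v$ belonging to an equation $e$ in row $J$, and it vanishes elsewhere. In particular, a piece that merely crosses the line contributes nothing. For $j=10J+3$, the same holds with $R_v$ and $w_v'$.

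*The subspace.* Let $\mathcal K$ consist of the images satisfying (6.2) with

$$w'=w,\qquad\bar\ell_e(w)=0\ \text{ for all }e,\qquad\partial_2^2b_{k-2}[j]=0\ \text{ for active }j.$$

The equations merely determine the slack values. The free parameters of $\mathcal K$ are therefore:

- $\sigma$ and the values $w_v$ of the original variables;
- the arrays $b_a$ for $a\le k-3$;
- $b_{k-2}[0]$, $b_{k-2}[1]$, and $\partial_2^2b_{k-2}[j]$ for inactive $j$.

The set $Z$ contains all first differences of $D$ within a piece, within the background, or across the contact of a probe. It contains $Q[0,j]$ for active $j$. If an extended equation occupies columns $I_1,\dots,I_2$ of row $J$, then (6.1) shows that $Z$ also contains

$$Q[10I_1-4,j]\ \text{ and }\ Q[10I_2+4,j],\qquad j\in\{10J,10J+3\}.\tag{6.3}$$

For an arbitrary image, define

$$w_v(x)=D[i_v-2,j_v]-D[i_v,j_v],\qquad w_v'(x)=D[i_v+2,j_v]-D[i_v,j_v],$$

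and $z_v(x)=w_v(x)-w_v'(x)$. Then $|z_v(x)|\le2^k\|x\|$.

*Statement* (i). Each $g\notin Z$ is a nonzero linear form in the free parameters. The product of these forms is a nonzero polynomial of degree at most $r$. It is thus nonzero for some parameter values in $\{0,\dots,r\}$. These values give $u$.

*Statement* (ii). Define $X\zeta$ by (6.2), with $w=\zeta$ on the original variables, and with the slack values, $w'$, $\sigma$, and all $b_a$ equal to zero. Only the assertion about $G_ZX\zeta$ needs checking.

Differences with three or more factors $\partial_2$ are outside $Z$, because $\mathcal K$ contains $\binom ia b[j]$ for every array $b$ and every $a\le k-3$. The differences $Q[i,j]$ with $j$ inactive are also outside $Z$. So are the first differences of $D$ between the background and a piece of an original variable. The only other first differences of $D$ that can be nonzero at $X\zeta$ are the contacts of the original probes, where the value is $-\zeta_v$.

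Finally, let $j$ be active. For $j=10J+3$, $Q[i,j]$ vanishes at $X\zeta$. For $j=10J$, the sum (6.1) consists of complete equations, which vanish, and possibly a partial sum of one more equation. That partial sum omits the slack variable. If it is nonempty, it is a nonzero form in the free parameters, so the difference is outside $Z$.

*Statement* (iii). For a probe, sum the differences of $D$ along the path that climbs $L_v$, crosses the contact, and descends $R_v$. This expresses $z_v(x)$ as required.

For an equation, take $j=10J$ and subtract the two forms in (6.3). By (6.1), the result is a sum of terms $\partial_2^2D[i,j]$. Away from the teeth, each term is a combination of two elements of $Z$.

At a tooth of $v$, join its pixels to $(i_v-2,j_v)$ within $L_v$. Join the other pixels of the three-point stencil to $(i_v,j_v)$ through the central column. The coefficients $1,-2,1$ sum to zero, so the term equals $a_{ev}w_v(x)$ plus differences in $Z$ along these paths.

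Thus $\bar\ell_e(w(x))$ is a combination of differences in $Z$ with bounded integer coefficients. The line $10J+3$ gives the same conclusion for $\bar\ell_e(w'(x))$. Subtracting, and using the probe identity for the slack variable, we obtain $\ell_e(z(x))$.

A difference is used only by the equations of the one variable in whose strip it lies, and by the one equation along whose lines it lies. This gives the bound $\Delta+1$. The paths of different probes are disjoint. All differences used for $e$ have column index in $[10I_1-4,10I_2+4]$, and those used for a probe lie in its strip. This proves the last assertion.

*Statement* (iv). Write $\approx$ for equality up to $n^C(\|G_Zx\|+\max_v|z_v(x)|)$, the maximum being over the original variables. The pieces and the background are connected, so $D$ is approximately the field (6.2) with $\sigma=D[0,0]$, $w=w(x)$, and $w'=w'(x)$.

We have $w'\approx w$, by the definition of $z_v$ for original variables and by the probe identity for slack variables. The proof of (iii) gives $\bar\ell_e(w)\approx0$. For active $j$, we have $\partial_2^2b_{k-2}[j]=Q[0,j]\approx0$. Hence $x$ is approximately the element of $\mathcal K$ with the same free parameters. ∎

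**Proof of Lemma 4.5.** Assume $B\ne0$. The product of the nonzero eigenvalues of $B^TB$ is, up to sign, a nonzero coefficient of its integer characteristic polynomial. It is therefore at least $1$. Every eigenvalue is at most $\gamma^2$, so every nonzero singular value of $B$ is at least $\gamma^{-m}$. ∎

**Proof of Lemma 4.8.**

*Parameters.* Let $h_0$ be the least positive integer with $((h_0+1)!)^4\ge d_*$. Define

$$(\nu_j,f_j)=\begin{cases}\big((j+1)^3,\ (j+1)^4\big),&1\le j<h_0,\\ \big((j+1)^3,\ \lceil d_*/(h_0!)^4\rceil\big),&j=h_0,\\(2,\ 1),&j>h_0.\end{cases}$$

Then $f_j\le(j+1)^4$, and $d=f_1\cdots f_{h_0}$ lies in $[d_*,2d_*]$. Put $P_j=\nu_1\cdots\nu_j$, and let $h\ge h_0$ be least with $P_h\ge d$. Set

$$s_j=\nu_j^2-f_j+1,\qquad d_j=f_{j+1}\cdots f_h,\qquad\Lambda_j=2^{s_{j+1}\cdots s_h},$$

where empty products equal $1$. For $\Lambda=\Lambda_0$ we have

$$\log_2\Lambda\ge P_h^2\prod_{j\ge1}\big(1-(j+1)^{-2}\big)\ge d^2/2.$$

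*A redundant system.* Use the tree of Lemma 4.2. Every node has two distinguished variables $a$ and $b$. At a leaf, impose $b=2a$.

A node of depth $j-1$, $1\le j\le h$, has variables $a=z_0,z_1,\dots,z_s=b$, where $s=s_j$. They are related to the distinguished variables of its $m$th child by

$$a_m=\sum_{i=0}^{s-1}m^iz_i,\qquad b_m=\sum_{i=0}^{s-1}m^iz_{i+1},\qquad1\le m\le\nu_j^2.\tag{6.4}$$

Apply Horner's rule, replacing each multiplication by $m$ with repeated addition. Each relation becomes at most $\nu_j^4$ equations of the form $z=z'+z''$, with new intermediate variables. Include $d_j$ such sets of equations for each relation, each with its own intermediate variables. A false relation then causes at least $d_j$ violations.

We claim that a subtree rooted at depth $j$ has two properties:

- For every $a$, it has a solution with $b=\Lambda_ja$.
- Every assignment with $b\ne\Lambda_ja$ violates at least $d_j$ of its equations.

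Both hold at the leaves. Assume them at depth $j$, and consider a node of depth $j-1$. The first property follows by taking $z_i=\Lambda_j^ia$. If $b\ne\Lambda_j^sa$, then

$$m\longmapsto\sum_{i=0}^{s-1}(z_{i+1}-\Lambda_jz_i)m^i$$

is a nonzero polynomial of degree less than $s$. It is nonzero for at least $\nu_j^2-s+1=f_j$ children. For each of them, either a relation in (6.4) fails or $b_m\ne\Lambda_ja_m$. Each case gives $d_j$ violations, and these are distinct for different children. The total is at least $f_jd_j=d_{j-1}$, which proves the claim.

*Bounded degree.* We use the following standard fact, obtained from [4, Lemma 2.1] by repeating edges. There is $\Delta_0$ such that every finite set carries a multigraph of degree at most $\Delta_0$ in which each subset $S$ containing at most half the vertices has at least $\sharp S$ outgoing edges. Put

$$\Delta=\Delta_0+2,\qquad\Gamma=8(\Delta+1),\qquad N=\lfloor d/(2\Delta+3)\rfloor.$$

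Replace each variable by separate copies, one for each occurrence. Give the root variable $a$ another $\Gamma N$ copies. Tie all copies of each variable by equalities along such a multigraph.

Divide the extra copies into $N$ groups of size $\Gamma$. Join each group by a path of equalities, and make its first member a probe. The outputs are the copies of the root variable $b$. The degree is at most $\Delta$, and (i) holds.

Suppose that at most $(\Delta+1)N$ equations are violated. Give each former variable a most frequent value among its copies. Every other value is taken by at most half of those copies. By expansion, the number of dissenting copies is at most twice the number of violated ties, hence at most $2(\Delta+1)N$.

A former equation violated by the chosen values either is violated by its copies or contains a dissenting copy. So at most $2(\Delta+1)N<d$ former equations fail. By the claim, the chosen root values satisfy $b=\Lambda a$. At most $2(\Delta+1)N/\Gamma=N/4$ groups consist entirely of dissenting copies. This proves (iii).

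*Size of the drawing.* Attach copies and ties to the node of their former variable. A node of depth $j-1$ has at most $2\nu_j^6d_j$ addition equations, and its variables occur at most $2d_{j-1}$ times in the equations of its parent. So we may take

$$V_{j-1}\le C\nu_j^6d_{j-1},\qquad V_h\le C.$$

This also covers the groups at the root. For $j\le h_0$ we have $P_{j-1}d_{j-1}=d/j!$. In particular, $P_{h_0}\le(h_0+1)^3d/h_0!\le Cd$, and hence $P_h\le Cd$. Lemma 4.2 gives a drawing of size

$$\sum_{j=0}^hP_jV_j\le Cd\sum_{j\ge1}\frac{(j+1)^{18}}{j!}+C\sum_{j=h_0}^hP_j\le Cd,$$

since the last sum is geometric. Placing each group in consecutive columns gives (ii). ∎
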